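\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\negl}{\mathsf{negl}}

\title{Traps for Population EM and the Wasserstein-Fisher-Rao Gradient Flow\\ at Every Large Number of Particles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A common remedy for the nonconvexity of Gaussian mixture likelihoods is to fit many more components than the data contain and to learn their weights. We show that no level of overparameterization makes this remedy reliable, even with infinite data and infinite time. We construct one mixing distribution on $\R^5$ with at most $252$ atoms and dilate it by a small factor $a$. Population EM with $m$ components and free weights, initialized at random data points, then stays at Kullback-Leibler divergence at least $4a^{10}$ from the truth forever. This holds with probability tending to one as $m\to\infty$, whenever $a\le(\log m)^{-C}$ for an absolute constant $C$. We prove the same for the Wasserstein-Fisher-Rao particle flow started from a narrow Gaussian that is much wider than the mixing distribution. On this family, the worst-case error of both methods is at least a fixed power of $1/\log m$. Freezing the same initial locations and updating only the weights gives an error polynomially small in $m$.
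\end{abstract}

\section{Introduction}

Gaussian mixtures are usually fitted by local ascent of the likelihood, most often with the Expectation-Maximization (EM) algorithm \citep{DLR}. With the correct number of components and fixed weights, this can fail even with infinite data \citep{Jin}. The likelihood is concave in the mixing distribution, however. One may therefore hope that local methods succeed once they have many spare components and are free to change their weights.

Consider data drawn from $\rho^\star*\phi$, where $\phi$ is the density of $\mathcal N(0,I_d)$ and $\rho^\star$ is a mixing distribution. Yan, Wang and Rigollet \citep{YWR} made this hope precise through the Wasserstein-Fisher-Rao (WFR) geometry, whose Wasserstein part moves particles and whose Fisher-Rao part reweights them. In the spirit of \citep{CB}, they proved for a finite sample that if WFR descent starts from a fully supported measure and converges, then its limit maximizes the likelihood. They conjectured that sufficiently many particles would do as well, and they asked whether both parts of the geometry are needed.

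Much has been learned since. Wang et al.\ \citep{Wang} removed the convergence hypothesis. They also found data sets of three points on which particles resampled from the data miss the optimum; there the initial law has only three atoms. For correctly specified population models there are several positive results. Free weights help for two components \citep{XHM}. Overparameterized gradient EM learns a single Gaussian \citep{XFD}, and variants of EM learn well-separated mixtures with a modest number of spare components \citep{DS,Zhou}. On the line, population EM with free weights and distinct initial means learns every finite mixture once it has as many components as the truth \citep{BB}. On the negative side, Zhang et al.\ \citep{Zhang} showed that a hybrid gradient EM with $m$ components can stall for exponentially many iterations when the dimension exceeds a large power of $m$.

This leaves a basic question. Fix the dimension, the number of true components, their weights, and a bound on their means. Is there a number of randomly initialized particles beyond which the likelihood is eventually maximized with good probability?

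In this work we show that the answer is no in dimension five, both for ordinary population EM initialized from the data (Theorem~\ref{thm:em}) and for the population WFR flow initialized from a narrow Gaussian (Theorem~\ref{thm:wfr}). The hard instances are the dilations of a single finite mixing distribution. At scale $a$, the failure is permanent and persists up to $\exp(a^{-c})$ particles. It is caused by transport: Fisher-Rao descent alone, from the same particles, does better with polynomially many of them (Proposition~\ref{prop:fr}).

The proof starts from the observation of Katsevich and Bandeira \citep{KB} that at low signal-to-noise ratio the likelihood matches moments one degree at a time. We follow the actual trajectory through these stages, using a separation of time scales in the tradition of Tikhonov \citep{Tik}. While fourth moments are being matched, a cubic drift gathers \emph{every} particle into a ball that excludes one of the true means. The attempt to match fifth moments then creates a Lagrange multiplier that keeps all of them inside.

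\section{The population likelihood and a hard mixture}

Up to an additive constant, the population negative log-likelihood is $\ell(\rho)=\mathsf{KL}(\rho^\star*\phi\,\|\,\rho*\phi)$. Its first variation is $-D_\rho$, where
\[
D_\rho(x)=\int\frac{(\rho^\star*\phi)(y)}{(\rho*\phi)(y)}\,\phi(y-x)\ud y,\qquad \int D_\rho\ud\rho=1 .
\]
From now on $d=5$ and coordinates are indexed modulo $5$. Put $S_i=\{i+1,i+2,i+3\}$, $z^S=\prod_{j\in S}z_j$ and $w_i=z_i^2-1$. The following lemma, proved in Appendix~\ref{app:prelim}, defines our mixture.

\begin{lemma}[The mixing distribution]\label{lem:nu}
For $0<h<1/32$ there is a probability measure $\nu$ on $\R^5$ with at most $252$ atoms such that:
\begin{enumerate}
\item its moments of degree at most four are those of five independent symmetric variables with variance $1$ and fourth moment $1+h^2$;
\item the five monomials $z_i^2z^{S_i}$ have mean $2$, and all other monomials of degree five have mean $0$.
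\end{enumerate}
Any such $\nu$ has an atom of norm larger than $4$.
\end{lemma}

The value of $h$ is an absolute constant, chosen in Lemma~\ref{lem:quintic}. We fix one such $\nu$ and let $\rho^\star=\nu_a$ be its image under $z\mapsto az$. Thus the number of components and their weights do not depend on $a$, and one true mean has norm larger than $4a$.

\paragraph{Notation.}
We write $\gamma=\mathcal N(0,I_5)$, and $B_r$ is the closed centered ball of radius $r$. The space $\cP_k$ consists of the polynomials of degree at most $k$ modulo constants, and $|g|$ is the Euclidean norm of the nonconstant coefficients of $g$. For a multi-index $\alpha$, we set $\Delta_\alpha(\mu)=\int z^\alpha\ud(\nu-\mu)$. We write $\lesssim$ for inequality up to a constant, and a superscript $+$ marks a quantity after one step.

\section{Wasserstein-Fisher-Rao descent with finitely many particles}

\subsection{Particle systems}

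Let $\rho=\sum_{j=1}^m\omega_j\delta_{x_j}$. For $\eta\in(0,1]$ and $\iota\in\{0,1\}$, consider the update
\begin{equation}\label{eq:scheme}
x_j^+=x_j+\eta\,\frac{\nabla D_\rho(x_j)}{D_\rho(x_j)^\iota},\qquad \omega_j^+=\omega_j\big[1+\eta(D_\rho(x_j)-1)\big].
\end{equation}
For $\eta=\iota=1$ this is population EM with free weights and known covariance. For $\iota=0$ it is the explicit Euler scheme for the population version of the particle WFR flow of \citep{YWR},
\begin{equation}\label{eq:flow}
\dot x_j=\nabla D_\rho(x_j),\qquad\dot\omega_j=\omega_j\big(D_\rho(x_j)-1\big).
\end{equation}
We say that a trajectory is \emph{trapped} if $\ell\ge4a^{10}$ at all times and, from some time on, all its particles lie in $B_{3a}$. A trapped trajectory eventually stays at distance at least $a$ from one of the true means.

\subsection{Main results}

\begin{theorem}[EM initialized from the data]\label{thm:em}
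There is an absolute constant $C_0$ with the following property. Let $m\to\infty$, let $0<a=a_m\le(\log m)^{-C_0}$, and let $\rho^\star=\nu_a$. Start population EM from weights $1/m$ and locations drawn independently from $\rho^\star*\phi$. Then the trajectory is trapped with probability tending to one.
\end{theorem}

\begin{theorem}[WFR initialized from a Gaussian]\label{thm:wfr}
Let $m\to\infty$, $m^{-1/5}\le s_0\le1/\log m$, $0<a\le s_0^2$ and $\rho^\star=\nu_a$. Start from weights $1/m$ and locations drawn independently from $\mathcal N(0,s_0^2I_5)$. With probability tending to one, the flow \eqref{eq:flow} is trapped, and so is its Euler scheme for every $\eta\in(0,1]$.
\end{theorem}

For $m\ge252$ the fitted model contains the truth, so the minimum of $\ell$ is zero. With $s_0=\sqrt a$ and $a\to0$, Theorem~\ref{thm:wfr} covers every $m$ between $a^{-5/2}$ and $\exp(a^{-1/2})$. Both theorems are deduced in Appendix~\ref{app:init} from the following deterministic statement, whose proof is in Appendix~\ref{app:core}.

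\begin{theorem}[Nearly Gaussian clouds are trapped]\label{thm:core}
Consider a sequence of instances with $s_0\to0$, $0<a\le s_0^2$ and $\rho^\star=\nu_a$. Let $\rho_0$ be finitely supported in $B_1$. Suppose that under $\rho_0$ each moment of $x/s_0$ converges to that of $\gamma$, with error $O(s_0^2)$ in degrees at most three. Then, far enough along the sequence, the iteration \eqref{eq:scheme} is trapped for all $\eta\in(0,1]$ and $\iota\in\{0,1\}$. Its particles always lie in $B_2$, and they lie in $B_{3a}$ after $O(a^{-8}/\eta)$ steps.
\end{theorem}

\subsection{The Fisher-Rao geometry alone}

Fisher-Rao descent with unit step keeps the locations fixed and sets $\omega_j^+=\omega_jD_\rho(x_j)$. The next bound follows from a classical argument \citep{Cover,CT}, which we recall in Appendix~\ref{app:init}.

\begin{prop}\label{prop:fr}
Under either of the two random initializations above, with probability tending to one, Fisher-Rao descent satisfies $\ell(\rho_n)\le(\log m/m)^{2/5}$ for all $n\ge m$.
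\end{prop}

For instance, take $s_0=1/\log m$ and $a=s_0^2$. The WFR flow never goes below $4(\log m)^{-20}$, while its Fisher-Rao part alone reaches $m^{-2/5+o(1)}$.

\subsection{How the trap forms}

Let $\mu$ denote the law of $z=x/a$ under $\rho$. Call $\mu$ \emph{$k$-nondegenerate} if $\int|\nabla g|^2\ud\mu>0$ for every nonzero $g\in\cP_{k-1}$. In that case define
\[
F_k[\mu]=\sum_{|\alpha|=k}\frac{\Delta_\alpha(\mu)}{\alpha!}z^\alpha+g,\qquad\text{where $g\in\cP_{k-1}$ minimizes }\int|\nabla F_k[\mu]|^2\ud\mu .
\]
This polynomial is a smooth function of the moments of $\mu$ of degree at most $2k$. The \emph{moment flow of degree $k$} is $\dot z=\nabla F_k[\mu](z)$. By the normal equations, it preserves all moments of degree below $k$. It describes \eqref{eq:scheme} on the time scale $a^{2-2k}$. The weights do not appear in it, because they evolve more slowly than the locations by a factor $a^2$.

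The quartic flow carries $\gamma$ to a compactly supported product law $\mu^\circ$, concentrated near the vertices of the cube (Lemma~\ref{lem:quartic}). The quintic flow then decreases
\[
\cE(\mu)=\sum_{|\alpha|=5}\Delta_\alpha(\mu)^2/\alpha!
\]
by correlating each $w_i$ with $z^{S_i}$. It is stopped by the constraint $\int w_i^2\ud\mu=h^2$, whose multiplier produces the confining potential $-\sum_iw_i^2/(2h)$. The following lemma, proved in Appendix~\ref{app:flows}, makes this precise.

\begin{lemma}[The quintic trap]\label{lem:quintic}
There are $h\in(0,1/32)$ and $\tau_*,\cE_*>0$ such that the following hold.
\begin{enumerate}
\item[(a)] The quintic flow from $\mu^\circ$ exists and is $5$-nondegenerate on $[0,\tau_*]$, and it ends with $\cE<\cE_*$. During this time its velocity field keeps every point of $B_{2.6}$ inside $B_{2.7}$.
\item[(b)] Let $\mu$ be supported in $B_3$, with $\Delta_\alpha(\mu)=0$ for $|\alpha|\le4$ and $\cE(\mu)\le\cE_*$. Then $\mu$ is $5$-nondegenerate, $\cE(\mu)>9$, and $z\cdot\nabla F_5[\mu](z)<0$ whenever $|z|=3$.
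\end{enumerate}
\end{lemma}

Part (b) concerns a whole sublevel set and assumes nothing about individual weights. This is why the trap survives reweighting for all time.

\section{Discussion}

This paper shows that, in dimension five, success of randomly initialized population EM or WFR cannot be guaranteed by taking $m$ above a threshold that depends only on the number, weights and radius of the true components. Our examples have heavily overlapping components, and their likelihood gap is polynomially small in $a$. We make no claim about the limit $m\to\infty$ with $a$ fixed. We also do not treat finite samples, the alternating discretization of \citep{YWR}, or the WFR flow initialized from the data, whose early phase does not preserve Gaussianity. In view of the positive result on the line \citep{BB}, it would be interesting to find the smallest dimension in which Theorem~\ref{thm:em} has an analogue.

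\appendix

\section{Preliminaries}\label{app:prelim}

\paragraph{Proof of Lemma~\ref{lem:nu}.}
The prescribed moments define a linear functional on the $252$-dimensional space of polynomials of degree at most five. A nonnegative polynomial in this space has degree at most four. The product law in item~1 can be chosen to have a density, so the functional is strictly positive on nonzero nonnegative polynomials. It therefore lies in the interior of their dual cone, which is the closed convex cone generated by point evaluations. A convex set and its closure have the same interior, so Carath\'eodory's theorem gives $\nu$. If $\nu$ were supported in $B_4$, Cauchy-Schwarz would give $2=\int w_1z^{S_1}\ud\nu\le64h$, which is false. \qed

\paragraph{Hermite expansion.}
Let $e_x(y)=\exp(x\cdot y-|x|^2/2)=\sum_\alpha x^\alpha\He_\alpha(y)/\alpha!$. Put $q=\int e_x\ud\rho$, $q^\star=\int e_x\ud\rho^\star$ and $f=q^\star/q-1$. Then
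\begin{equation}\label{eq:hermite}
D_\rho(x)-1=\int fe_x\ud\gamma=\sum_\alpha\frac{f_\alpha x^\alpha}{\alpha!},\qquad f_\alpha=\int f\,\He_\alpha\ud\gamma .
\end{equation}
We use two facts repeatedly. First, $x\mapsto e_x$ is smooth with values in $L^p(\gamma)$ for every $p<\infty$. So for bounded $x$, the part of its series of degree at least $k$ is $O(|x|^k)$ in $L^p(\gamma)$, with the corresponding bounds on derivatives. Second, with $\bar x=\int x\ud\rho$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
q(y)\ge\exp\Big(\bar x\cdot y-\frac12\int|x|^2\ud\rho\Big).
\end{equation}
Hence $1/q$ is bounded in every $L^p(\gamma)$ when $\rho$ is supported in a fixed ball.

\begin{lemma}[Descent]\label{lem:descent}
The step \eqref{eq:scheme} does not increase $\ell$ if $\iota=1$, or if $D_\rho(x_j)\le2$ for all $j$.
\end{lemma}
\begin{proof}
Write $v_j=x_j^+-x_j$ and $D_j=D_\rho(x_j)$. The usual EM application of Jensen's inequality gives
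\[
\ell(\rho)-\ell(\rho^+)\ge\sum_j\omega_jD_j\Big[\log\frac{\omega_j^+}{\omega_j}+v_j\cdot\nabla\log D_\rho(x_j)-\frac{|v_j|^2}2\Big].
\]
The logarithmic terms sum to at least $\eta\sum_j\omega_jD_j\log D_j\ge0$. The rest is nonnegative because $v_j=c_j\nabla\log D_\rho(x_j)$ with $c_j\in[0,2]$.
\end{proof}

\section{The moment flows (Proof of Lemma~\ref{lem:quintic})}\label{app:flows}

In this appendix, asymptotic notation refers to $h\to0$.

\subsection{The quartic flow}

Let $\xi\sim\mathcal N(0,1)$ and $X_\epsilon=\xi/\sqrt{\xi^2+\epsilon^2}$. For a polynomial $\psi$ vanishing at $\pm1$, dominated convergence gives
\begin{equation}\label{eq:transit}
\epsilon^{-1}\E\,\psi(X_\epsilon)\to\frac1{\sqrt{2\pi}}\int_\R\psi\Big(\frac x{\sqrt{1+x^2}}\Big)\ud x\qquad\text{as }\epsilon\to0 .
\end{equation}
In particular, with $c_0=\sqrt{\pi/8}$,
\begin{equation}\label{eq:transit2}
\E(1-X_\epsilon^2)=O(\epsilon),\qquad\E(1-X_\epsilon^2)^2\sim c_0\epsilon,\qquad\E X_\epsilon^2(1-X_\epsilon^2)^2\sim c_0\epsilon/4 .
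\end{equation}

\begin{lemma}\label{lem:quartic}
The quartic flow from $\gamma$ has a solution $(\bar\mu_\tau)_{\tau\ge0}$ with independent coordinates and a density, along which
\[
\dot z_i=\chi(\tau)\,z_i\big(1+A(\tau)-z_i^2\big),\qquad A=\int z_1^4\ud\bar\mu_\tau-1,\qquad\chi=\frac{A-h^2}6>0 .
\]
Define $N$ by $\dot N=2\chi\,[1-(1+A)N]$ and $N(0)=0$. Then $N\le1$. As $\tau\to\infty$ we have $A\to h^2$, $N\to N_h=1-O(h^2)$ and $\bar\mu_\tau\to\mu^\circ$. Here $\mu^\circ$ is the law of five independent copies of $X_{\epsilon_h}/\sqrt{N_h}$, with $c_0\epsilon_h\sim h^2$.
\end{lemma}
\begin{proof}
Under a symmetric product law with variance $1$ and fourth moment $1+A$, the polynomial $z_i^3-(1+A)z_i$ is orthogonal to all quadratics. So the displayed field is $\nabla F_4$.

For $p\ge0$ let $M(p)=\E[\xi^2/(1+p\xi^2)]$, $Y_p=\xi/\sqrt{M(p)(1+p\xi^2)}$ and $A(p)=\E Y_p^4-1$. Then $\E Y_p^2=1$, $A>0$ and $A(0)=2$. By \eqref{eq:transit2}, $A(p)\sim c_0p^{-1/2}$ and $pM(p)=1-O(p^{-1/2})$ as $p\to\infty$. The solution of $\dot p=2\chi/M$ with $p(0)=0$ increases to the smallest root $\epsilon_h^{-2}$ of $A(p)=h^2$. Differentiating $Y_p^{-2}=M\xi^{-2}+Mp$ gives $\dot Y=Y(c-\chi Y^2)$ for a deterministic $c(\tau)$. The identity $\E Y^2=1$ forces $c=\chi(1+A)$. Finally, $N=Mp$.
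\end{proof}

\subsection{Rigidity of the displaced cube}

For $\sigma\in\{\pm1\}^5$, define the vector $b(\sigma)$ by $b_i=\sigma_i\sigma^{S_i}$. Let $\cK\subset\cP_4$ be the space of polynomials whose gradient vanishes on $\{\pm1\}^5$. The \emph{type} of a monomial $z^\alpha$ is the set $T=\{i:\alpha_i\text{ odd}\}$. At a vertex, $\sigma_i\partial_iz^\alpha=\alpha_i\sigma^T$. Hence $K=\sum_\alpha k_\alpha z^\alpha$ lies in $\cK$ exactly when $\sum_{\alpha\text{ of type }T}k_\alpha\alpha=0$ for every $T$. Solving these equations gives a basis of $\cK$:
\begin{equation}\label{eq:basis}
w_iw_j\quad(i\le j),\qquad\qquad K_T=z^T\Big(\frac12\sum_{i\in T}w_i-1\Big)\quad(|T|=1,2).
\end{equation}

\begin{lemma}\label{lem:rigid}
If $Q\in\cP_4$ and $K\in\cK$ satisfy $\nabla Q(\sigma)+\nabla^2K(\sigma)b(\sigma)=0$ at every vertex, then $K=0$.
\end{lemma}
\begin{proof}
Let $k_T$ be the coefficient of $K_T$ in $K$. Differentiation gives $\sigma_i\sigma_j\partial_i\partial_jK(\sigma)=\sum_{|T|\le2}\sigma^T(H_T)_{ij}$. Here the symmetric matrix $H_\varnothing$ determines the coefficients of the $w_iw_j$. For $T\ne\varnothing$,
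\[
H_Te_j=k_T(1_T+2e_j)\ \text{ if }j\in T,\qquad H_Te_j=0\ \text{ otherwise},
\]
where $e_j$ is a coordinate vector and $1_T$ an indicator vector.

Multiply the $i$th equation of the hypothesis by $\sigma_i$ and take the coefficient of $\sigma^U$. This shows that $v_U=\sum_jH_{U\triangle S_j}e_j$ lies in the span of the exponents $\alpha$ of type $U$ with $|\alpha|\le4$. That span is $\{0\}$ if $|U|=5$, and it is $\R1_U$ if $|U|\in\{3,4\}$. Note that $U\triangle S_j=U^c\triangle\{j-1,j\}$. We use four choices of $U$ in turn.
\begin{itemize}
\item $U^c=\varnothing$ gives $3k_{\{j-1,j\}}+k_{\{j,j+1\}}=0$ for all $j$. So $k_T=0$ for all adjacent pairs $T$.
\item $U^c=\{i-1\}$ gives $v_U=3k_{\{i\}}e_i$, so $k_{\{i\}}=0$.
\item $U^c=\{i-1,i+2\}$ now gives $v_U=k_{\{i,i+2\}}(3e_i+e_{i+2})$, so $k_{\{i,i+2\}}=0$.
\item $U=S_j$ now gives $H_\varnothing e_j=c_j1_{S_j}$. Since $j+1\in S_j$ and $j\notin S_{j+1}$, we get $c_j=(H_\varnothing)_{j+1,j}=(H_\varnothing)_{j,j+1}=0$. \qedhere
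\end{itemize}
\end{proof}

\subsection{Proof of Lemma~\ref{lem:quintic}}

We use the time variable $\theta=\tau/h$, and $\|\cdot\|$ is the $L^2$ norm of a random vector.

\paragraph{Step 1: an approximate solution.}
Define $\lambda(\theta)$ and $\beta(\theta)$ by
\[
\lambda(0)=0,\qquad\beta=\frac{4\lambda}{1+3\lambda^2},\qquad\lambda'=4(1-\beta\lambda)=\frac{4(1-\lambda^2)}{1+3\lambda^2}.
\]
Then $\lambda\uparrow1$ and $\lambda\lambda'=\beta(1-\lambda^2)$. We allow $\theta=\infty$, where $\lambda=\beta=1$. Let $\xi\sim\gamma$, $\sigma_i=\mathrm{sign}\,\xi_i$, and
\[
X_i=\frac{\xi_i}{\sqrt{\xi_i^2+\epsilon_h^2(1-\lambda^2)^2}},\qquad y=X+\frac{h\lambda}2b(\sigma),\qquad\Phi_\theta(z)=\sum_i\Big[w_iz^{S_i}-\frac\beta{2h}w_i^2\Big].
\]
By \eqref{eq:transit2}, $\E|X-\sigma|=O(h^2)$ and $\|y-\sigma\|=O(h)$. Direct differentiation gives
\[
y_i'=-2\beta X_i(X_i^2-1)+2h(1-\beta\lambda)b_i=h\,\partial_i\Phi_\theta(y)+O(h|X-\sigma|+h^2).
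\]
Therefore, uniformly in $\theta\in[0,\infty]$,
\begin{equation}\label{eq:approx}
\|y'-h\nabla\Phi_\theta(y)\|=O(h^2).
\end{equation}

\paragraph{Step 2: the least squares problem.}
Fix a complement $\cK^\perp$ of $\cK$ in $\cP_4$. Write $Q\in\cP_4$ as $Q_0+K/h$ with $Q_0\in\cK^\perp$ and $K\in\cK$, and set $|Q|_h=|Q_0|+|K|$. We claim that, uniformly in $\theta$,
\begin{equation}\label{eq:ls}
|Q|_h\lesssim\|\nabla Q(y)\|\lesssim|Q|_h,\qquad\E[\nabla\Phi_\theta(y)\cdot\nabla Q(y)]=o(|Q|_h).
\end{equation}

The upper bound follows from $|\nabla K(y)|\lesssim|K||y-\sigma|$. Suppose that the lower bound fails. Take a sequence with $h\to0$, $|Q|_h=1$ and $\|\nabla Q(y)\|\to0$, along which $Q_0$, $K$ and $\lambda$ converge. Since $(X-\sigma)/h\to0$ in probability, the limits satisfy $\nabla Q_0(\sigma)+\frac\lambda2\nabla^2K(\sigma)b(\sigma)=0$ at every vertex.

If $\lambda>0$, Lemma~\ref{lem:rigid} gives $K=0$ and then $Q_0=0$, a contradiction. If $\lambda=0$, then $Q_0=0$ and $\|\nabla K(X)\|=o(h)$. Apply \eqref{eq:transit} in one coordinate, conditionally on the others, and use Fatou's lemma. It follows that $\nabla K$ vanishes on every edge of the cube. Thus $\nabla^2K(\sigma)=0$ at every vertex, and Lemma~\ref{lem:rigid} again gives the contradiction $K=0$.

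By \eqref{eq:approx}, the last claim in \eqref{eq:ls} reduces to the bounds $\frac{\mathrm d}{\mathrm d\theta}\E Q_0(y)=o(h)$ and $\frac{\mathrm d}{\mathrm d\theta}\E K(y)=o(h^2)$ for fixed $Q_0$ and $K$. The first derivative equals
\[
2h(1-\beta\lambda)\sum_i\E[\sigma^{S_i}\sigma_i\partial_iQ_0(\sigma)]+O(h^2).
\]
The sum vanishes, since the only monomial of type $S_i$ and degree at most four does not contain $z_i$.

For the second derivative we go through the basis \eqref{eq:basis}. Observe that $y_i=\sigma_i(|X_i|+h\lambda\sigma^{S_i}/2)$, and that the $|X_i|$ are independent of each other and of $\sigma$.
\begin{itemize}
\item For $T=\{i\}$ or $T=\{i,j\}$, the set $T$ differs from $S_i$, $S_j$ and $S_i\triangle S_j$. Hence $\E K_T(y)=0$.
\item For $i\ne j$, $\E[w_i(y)w_j(y)]=(\E w_i(y))^2$. Both this and its derivative are $O(h^4)$.
\item Finally, by \eqref{eq:transit2},
\[
\frac{\mathrm d}{\mathrm d\theta}\E w_i(y)^2=-8\beta\,\E X_i^2(X_i^2-1)^2+2h^2\lambda\lambda'+O(h^4)=2h^2\big[\lambda\lambda'-\beta(1-\lambda^2)+o(1)\big]=o(h^2).
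\]
\end{itemize}
This proves \eqref{eq:ls}.

Now let $z$ take values in $B_3$, have law $\mu$, and satisfy $\|z-y\|\le\delta h$ with $\delta$ below a small absolute constant. Then $\|\nabla Q(z)-\nabla Q(y)\|\lesssim\delta|Q|_h$ and $\|\nabla\Phi_\theta(z)-\nabla\Phi_\theta(y)\|\lesssim\delta$. So $\mu$ is $5$-nondegenerate. Its moments of degree five are $o(1)$, so the quintic parts of $F_5[\mu]$ and $\Phi_\theta$ differ by a polynomial $R$ with $|R|=o(1)$. The normal equations and \eqref{eq:ls} then give
\begin{equation}\label{eq:F5}
F_5[\mu]=\Phi_\theta+R+Q,\qquad Q\in\cP_4,\qquad|Q|_h\lesssim\delta+o(1).
\end{equation}
At $\theta=\infty$, the vector $y$ is a function of $\sigma$ and $\nabla\Phi_\infty(y)=O(h)$ pointwise. In that case these conclusions also hold if the law of $\sigma$ is only within $o(1)$ of uniform.

\paragraph{Step 3: part (b).}
Set $\cE_*=10-10h(1-\delta_*)$, where $\delta_*>0$ is a small absolute constant. If $\mu$ matches the moments of $\nu$ up to degree four, then
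\begin{equation}\label{eq:energy}
\cE(\mu)=10-2\sum_i\E[w_iz^{S_i}]+\sum_{|\alpha|=5}\frac{(\E z^\alpha)^2}{\alpha!}.
\end{equation}
Let $\mu$ be as in (b) and put $\sigma_i=\mathrm{sign}\,z_i$, with any choice at zero. Since $|z_i-\sigma_i|\le|w_i|$ and $\|w_i\|=h$, we have $\E\sigma^U=O(h)$ for $1\le|U|\le4$. Also $\E[w_iz^{S_i}]=\E[w_i\sigma^{S_i}]+O(h^2)=O(h)$.

By \eqref{eq:energy}, $\cE>9$ and all moments of degree five are $O(\sqrt h)$. In particular $\E[\sigma_1\cdots\sigma_5]=O(\sqrt h)$, so the law of $\sigma$ is within $o(1)$ of uniform. This is where we use $d=5$. Moreover, \eqref{eq:energy} gives $\sum_i\E[w_iz^{S_i}]\ge5h(1-\delta_*)$, whence
\[
\sum_i\|w_i-h\sigma^{S_i}\|^2\le(10\delta_*+O(h))h^2 .
\]
Thus $\|z-\sigma-hb(\sigma)/2\|\lesssim(\sqrt{\delta_*}+o(1))h$, and \eqref{eq:F5} applies with $\theta=\infty$. On the sphere $|z|=3$ it gives
\[
h\,z\cdot\nabla F_5[\mu](z)\le-2\Big(\frac{|z|^4}5-|z|^2\Big)+O(\sqrt{\delta_*})+o(1)<0 ,
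\]
once $\delta_*$ and then $h$ are small enough.

\paragraph{Step 4: part (a).}
Fix $\theta_*$ with $\lambda(\theta_*)>1-\delta_*/2$, and put $\tau_*=h\theta_*$. Solve $z'=h\nabla F_5[\mu](z)$ from $z(0)=y(0)/\sqrt{N_h}$. This is a locally Lipschitz equation in $L^\infty$ as long as $\mu$ is $5$-nondegenerate.

Let $\delta(\theta)=\|z-y\|/h$, so that $\delta(0)=O(h)$. While $z\in B_3$ and $\delta$ is small, \eqref{eq:approx} and \eqref{eq:F5} give $\delta'\lesssim\delta+o(1)$. By Gr\"onwall's lemma, $\delta=o(1)$. The velocity field on $B_3$ is therefore $-\frac\beta2\nabla\sum_iw_i^2+o(1)$, and its outward component is at most $o(1)$ where $|z|^2\ge5$. This proves the claim about $B_{2.6}$ and lets us continue up to $\theta_*$.

At that time $\E[w_iz^{S_i}]=h(\lambda(\theta_*)+o(1))$, and all moments of degree five are $O(h)$. So \eqref{eq:energy} gives $\cE<\cE_*$ for small $h$. \qed

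\section{Tracking the particles (Proof of Theorem~\ref{thm:core})}\label{app:core}

From now on $h$ and $\nu$ are fixed. The time after $n$ steps is $t=n\eta$, and all estimates are uniform in $\eta$ and $m$.

\subsection{Relaxation of the lower moments}

Put $\Psi(z)=a^{-2}(D_\rho(az)-1)$, so that $\int\Psi\ud\mu=0$. In the variable $z=x/a$, the update \eqref{eq:scheme} reads
\[
z^+=z+\eta\,(1+a^2\Psi)^{-\iota}\nabla\Psi,\qquad\omega^+=\omega(1+\eta a^2\Psi).
\]
On functions modulo constants, define $\langle g,g'\rangle_\mu=\int\nabla g\cdot\nabla g'\ud\mu+a^2\mathrm{Cov}_\mu(g,g')$. Given $k$, let $\Pi$ be the orthogonal projection onto $\cP_{k-1}$, and set
\[
u=u_k=\|\Pi\Psi\|_\mu,\qquad\kappa=a^{2k-2}.
\]
Call $\mu$ \emph{$(k,M)$-regular} if it is supported in $B_{1/a}$, $\int|z|^{20}\ud\mu\le M$, and $\int|\nabla g|^2\ud\mu\ge|g|^2/M$ on $\cP_{k-1}$.

\begin{lemma}\label{lem:relax}
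Let $k\in\{3,4,5\}$ and let $\mu$ be $(k,M)$-regular. For small $a$, the following hold with constants depending on $M$.
\begin{enumerate}
\item[(a)] We have $\Psi=g+R$, where $g\in\cP_{k-1}$, $|g|\lesssim u+\kappa$, and $|\nabla^jR|\lesssim(au+\kappa)(1+|z|)^{k-j}$ on $B_{2/a}$ for $j\le2$.
\item[(b)] If $u\le ca^{2k-4}$, then $(u^+)^2\le(1-c\eta a^{2k-4})u^2+C\eta\kappa^3$.
\item[(c)] If $u=O(a\kappa)$, then $\Delta_\alpha(\mu)=O(a)$ for $|\alpha|<k$, and
\[
\nabla\Psi=\kappa\big[\nabla F_k[\mu]+O(a(1+|z|)^k)\big]\ \text{ on }B_{2/a},\qquad\ell(\rho)=\frac{a^{2k}}2\Big[\sum_{|\alpha|=k}\frac{\Delta_\alpha^2}{\alpha!}+O(a)\Big].
\]
\end{enumerate}
\end{lemma}

As long as regularity persists, (b) implies
\begin{equation}\label{eq:relax}
u(t)\le u(0)\exp(-ca^{2k-4}t/2)+Ca\kappa .
\end{equation}

\begin{proof}
Let $\varepsilon=a^k+\sum_{|\alpha|<k}a^{|\alpha|}|\Delta_\alpha|$. In every $L^p(\gamma)$ we have $q^\star-q=O(\varepsilon)$ and $1/q-1=O(a)$. Hence $f=q^\star-q+O(a\varepsilon)$, and $f_\alpha=a^{|\alpha|}\Delta_\alpha+O(a\varepsilon)$ for $|\alpha|\le k$.

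Let $g$ be the Taylor polynomial of $\Psi$ of degree $k-1$. By \eqref{eq:hermite}, the remainder satisfies $|\nabla^jR|\lesssim a^{k-2}\varepsilon|z|^{k-j}$. Since $g=\Pi\Psi-\Pi R$, we get $|g|\lesssim u+a^{k-2}\varepsilon$. The coefficients of $g$ are $a^{|\alpha|-2}f_\alpha/\alpha!$, so
\[
a^{|\alpha|}|\Delta_\alpha|\lesssim a^{3-k}u+a\varepsilon\qquad(1\le|\alpha|<k).
\]
Summing gives $\varepsilon\lesssim a^{3-k}u+a^k$, which proves (a).

If $u=O(a\kappa)$, the same bounds give $a^{|\alpha|}\Delta_\alpha=O(a^{k+1})$ for $|\alpha|<k$. Therefore, in every $L^p(\gamma)$,
\[
f=a^k\sum_{|\alpha|=k}\Delta_\alpha\He_\alpha/\alpha!+O(a^{k+1}).
\]
The formula for $\nabla\Psi$ follows from $\Psi=R-\Pi R+\Pi\Psi$, because the covariance term changes the projection by $O(a^2)$. The formula for $\ell$ follows from $\ell=\int q\,[(1+f)\log(1+f)-f]\ud\gamma$. This proves (c).

For (b), put $v=u+\kappa$. By (a), each particle moves by $O(\eta v(1+|z|)^{k-1})=O(1)$. Taylor's formula gives
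\[
\int z^\alpha\ud(\mu^+-\mu)=\eta\langle z^\alpha,\Psi\rangle_\mu+O(\eta v^2),\qquad|\alpha|<k .
\]
Define
\[
S=\sum_{1\le|\alpha|<k}\frac{a^{|\alpha|}}{\alpha!}\langle z^\alpha,\Psi\rangle_\mu\,\He_\alpha,\qquad G=\|S\|_{L^2(\gamma)} .
\]
Regularity gives $a^{k-1}u\lesssim G\lesssim au$. Since $av^2\lesssim a^kv$, we have $q^+-q=\eta[S+O(a^kv)]$ in every $L^p(\gamma)$. All norms of $S$ are equivalent, so in $L^2(\gamma)$
\[
f^+-f=-\frac{q^\star}{qq^+}(q^+-q)=-\eta\big[S+O(aG+a^kv)\big].
\]
For $\psi\in L^2(\gamma)$ let $\cA\psi(z)=a^{-2}\int\psi e_{az}\ud\gamma$, so that $\Psi^+=\Psi+\cA(f^+-f)$. Expanding $e_{az}$ gives
\[
\langle\Pi\Psi,\cA\psi\rangle_\mu=a^{-2}\Big[\int S\psi\ud\gamma+O(a^ku\|\psi\|_{L^2})\Big],\qquad\|\cA\psi\|_\mu\le a^{-1}(1+O(a))\|\psi\|_{L^2}.
\]
We now expand $\|\Pi\Psi^+\|_\mu^2$. The leading terms are $u^2-(2\eta-\eta^2)a^{-2}G^2$. As $\eta\le1$, Young's inequality gives
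\[
\|\Pi\Psi^+\|_\mu^2\le u^2-\eta a^{-2}\Big(\frac{G^2}2-Ca^{2k}v^2\Big)\le(1-c'\eta a^{2k-4})u^2+C\eta\kappa v^2 .
\]
Replacing $\mu$ by $\mu^+$ changes the Gram matrix on $\cP_{k-1}$ by $O(\eta v)$, and each $\langle z^\alpha,\Psi^+\rangle$ by $O(\eta v^2)$. Hence $u^+\le\|\Pi\Psi^+\|_\mu+C\eta v^2$. The total error in $(u^+)^2$ is $O(\eta v^3)=O(\eta u^3+\eta\kappa^3)$. The term $\eta u^3$ is absorbed when $u\le ca^{2k-4}$ with $c$ small.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:core}}

Asymptotic notation now refers to $s_0\to0$.

\paragraph{Step 1: second moments.}
Let $\Sigma=\int xx^\top\ud\rho$ and $s^2=\mathrm{tr}\,\Sigma/5$. We argue by induction up to time $t_1=a^{-2}\log(1/a)$. The hypotheses are that all particles lie in $B_2$, that $a/2\le s\le2s_0$, that the eigenvalues of $\Sigma$ are within a factor $2$ of $s^2$, and that $|\bar x|+\int|x|^3\ud\rho\lesssim s^3$.

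Under these hypotheses, $q^\star-q$ and $1/q-1$ are $O(s^2)$, so $f=q^\star-q+O(s^4)$. By \eqref{eq:hermite},
\[
x^+=x+\eta\big[p+Hx+O(s^3|x|^2)\big],\qquad\frac{\omega^+}\omega=1+O\big(\eta(s^4+s^2|x|^2)\big),
\]
where $p=-\bar x+O(s^4)$ and $H=a^2I-\Sigma+O(s^4)$ are common to all particles. Consequently
\[
\bar x^+=(1-\eta)\bar x+O(\eta s^4),\qquad\Sigma^+=\Sigma+2\eta\Sigma(a^2I-\Sigma)+O(\eta s^6).
\]
By Weyl's inequality, the reciprocal $r$ of each ordered eigenvalue of $\Sigma$ satisfies $r^+=(1-2\eta a^2)r+2\eta+O(\eta s^2)$. Thus
\[
r(t)=(1+o(1))\big[s_0^{-2}e^{-2a^2t}+a^{-2}(1-e^{-2a^2t})\big],\qquad|\bar x|\lesssim e^{-t}s_0^3+s^4,\qquad\sum_{t\le t_1}\eta s^4\lesssim s_0^2 ,
\]
and $r(t_1)=a^{-2}+O(1)$.

Write $x=\mathcal T(\zeta)$, where $\mathcal T$ is $\zeta\mapsto s_0\zeta$ followed by the affine maps $x\mapsto x+\eta(p+Hx)$ of the steps so far. While $\zeta$ has nearly Gaussian moments, the linear part of $\mathcal T$ has singular values $(1+o(1))s$ and its translation part is $O(s)$. Each step then changes $\zeta$ and $\log\omega$ by $O(\eta s^4(1+|\zeta|^2))$. Initially $|\zeta|\le1/s_0$, so the total changes are $O(s_0^2(1+|\zeta|^2))=O(1)$. Every moment of $\zeta$ therefore changes by $O(s_0^2)$, which closes the induction.

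At time $t_1$, the map $\mathcal T/a$ is within $O(s_0^2)$ of an orthogonal map. Hence $\mu$ is supported in $B_{2/s_0}$, its moments converge to those of $\gamma$, and its third moments are $O(s_0^2)$. Since $p$ and $H$ are now $O(a^4)$, we also have $u_3\lesssim a^3$.

\paragraph{Step 2: third moments.}
Apply Lemma~\ref{lem:relax} with $k=3$ for a time $Ca^{-2}\log(1/a)$. By (a) and \eqref{eq:relax}, each particle moves by $O(a(1+|z|)^2)$, and at the end $u_3=O(a^5)$. The third moments are still $O(s_0^2)$, and those of $\nu$ vanish. So (c) gives $u_4\le\|\Psi\|_\mu\lesssim a^4s_0^2$.

Next apply the lemma with $k=4$ for a time $Ca^{-4}\log(1/a)$. Since $a|z|\le1$, the speed of a particle is $O((u_4+a^5)(1+|z|)^2)$. It therefore moves by
\[
O\big((s_0^2+a\log(1/a))(1+|z|)^2\big)=o(1+|z|).
\]
In both periods the logarithm of a weight changes by $O(a^2s_0(1+|z|)^3)=o(1)$. These bounds preserve regularity. At the end $u_4=O(a^7)$, the measure $\mu$ is supported in $B_{3/s_0}$, and its moments converge to those of $\gamma$.

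\paragraph{Step 3: fourth moments.}
Restart the clock, put $\tau=a^6t$, interpolate linearly between steps, and fix $T$. Let $e(\tau)$ be the largest difference between the moments of $\mu_\tau$ and $\bar\mu_\tau$ of degree at most $20$. Suppose that $e$ is below a small constant depending on $T$ and that $|z|\lesssim1/s_0$. Then $\mu_\tau$ is regular and $a|z|=o(1)$, so Lemma~\ref{lem:relax} gives
\begin{equation}\label{eq:shadow}
\dot z=\nabla F_4[\bar\mu_\tau](z)+O\big((e+o(1))(1+|z|)^3\big).
\end{equation}
For $X=|z|^2/5$ this implies
\begin{equation}\label{eq:riccati}
\dot X\le2\chi X(1+A-X)+O(e+o(1))(1+X^2).
\end{equation}
Since $\chi$ is bounded below on $[0,T]$, we get $|z_\tau|\lesssim1+|z_0|$. Log-weights then change by $O(a^2(1+|z_0|)^4)=O(1)$, which affects each moment by $O(a^2)$.

Let $y_\tau$ follow the field $\nabla F_4[\bar\mu_\tau]$ from $z_0$. The Jacobian of this field is bounded above, so \eqref{eq:shadow} gives
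\[
|z_\tau-y_\tau|\lesssim(1+|z_0|)^3\Big(\int_0^\tau e+o(1)\Big).
\]
Under the weights at $\tau=0$, the moments of $y_\tau$ converge to those of $\bar\mu_\tau$, uniformly on $[0,T]$. Hence $e(\tau)\lesssim\int_0^\tau e+o(1)$, and $e=o(1)$ on $[0,T]$.

Where $X\ge1$, inequality \eqref{eq:riccati} now reads $\frac{\mathrm d}{\mathrm d\tau}X^{-1}\ge2\chi[1-(1+A)X^{-1}]-o(1)$. Comparison with $N$ shows that \emph{every} particle satisfies $|z_T|^2\le5/N(T)+o(1)$, wherever it started. We may assume that $h$ was chosen with $N_h>0.9$.

Given $\delta>0$, we can thus fix $T$ so that eventually $\mu_T$ is supported in $B_{2.5}$, lies within $\delta$ of $\mu^\circ$ in the $1$-Wasserstein distance, and satisfies $u_5\le\|\Psi\|_\mu\le\delta a^6$. The last bound uses $\chi(T)\to0$.

\paragraph{Step 4: fifth moments.}
The law $\mu^\circ$ has a density. So measures on $B_3$ close to it are $(5,M)$-regular, with $M$ independent of $\delta$. Apply Lemma~\ref{lem:relax} with $k=5$ for a time $Ca^{-6}\log(1/a)$. Particles move by $O(\delta)+o(1)$, weights change by a factor $1+o(1)$, and at the end $u_5=O(a^9)$.

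Restart the clock with $\tau=a^8t$. On $B_3$ the velocity is now $\nabla F_5[\mu]+O(a)$, and log-weights change at rate $O(a^2)$. The map $F_5$ is Lipschitz in the moments near the flow of Lemma~\ref{lem:quintic}(a). By the Gr\"onwall argument of Step~3, the moments and the velocity field stay within $O(\delta)+o(1)$ of those of that flow on $[0,\tau_*]$. Fix $\delta$ small enough. At time $\tau_*$, all particles lie in $B_{2.8}$, $u_5=O(a^9)$, and $\cE\le\cE_*-c_1$ for a constant $c_1>0$.

\paragraph{Step 5: all later times.}
By Lemma~\ref{lem:quintic}(b) and weak compactness, there are $M$ and $\delta_1>0$ with the following property. Suppose that
\begin{equation}\label{eq:trap}
\mathsf{supp}(\mu)\subseteq B_3,\qquad\max_{|\alpha|\le4}|\Delta_\alpha(\mu)|\le\delta_1,\qquad\cE(\mu)\le\cE_* .
\end{equation}
Then $\mu$ is $(5,M)$-regular, $\cE(\mu)\ge9$, and $z\cdot\nabla F_5[\mu](z)\le-\delta_1$ for $3-\delta_1\le|z|\le3$.

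We show by induction that \eqref{eq:trap} and $u_5\le C_1a^9$ hold at every later step, where $C_1$ is a large constant. Both hold at the end of Step~4, by Lemma~\ref{lem:relax}(c). Suppose that they hold up to the current step.
\begin{itemize}
\item Part (b) of Lemma~\ref{lem:relax} gives $u_5^+\le C_1a^9$.
\item By part (c), $z^+=z+\eta a^8[\nabla F_5[\mu](z)+O(a)]$. This map sends $B_3$ into itself.
\item The measure $\mu^+$ is $(5,2M)$-regular, so part (c) applies to it. It gives $\Delta_\alpha(\mu^+)=O(a)$ for $|\alpha|\le4$, and $\ell(\rho^+)=\frac12a^{10}(\cE(\mu^+)+O(a))$.
\item Since the start of the iteration, $D_\rho=1+o(1)$ at all particles. By Lemma~\ref{lem:descent}, $\ell$ has never increased. Comparison with the end of Step~4 gives $\cE(\mu^+)\le\cE_*-c_1+O(a)\le\cE_*$.
\end{itemize}
No constant here depends on the step, so the induction closes. It follows that $\ell\ge\frac12a^{10}(9-O(a))\ge4a^{10}$ at all later times, and by monotonicity at all earlier times. Steps 1 to 4 take time $O(a^{-8})$. \qed

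\section{Random initialization}\label{app:init}

\subsection{Proof of Theorem~\ref{thm:wfr}}

With probability tending to one, all initial particles have norm at most $3s_0\sqrt{\log m}\le1$. Each empirical moment of $x/s_0$ has error $O_{\mathbb P}(m^{-1/2})=o_{\mathbb P}(s_0^2)$. A diagonal argument gives events of probability tending to one on which Theorem~\ref{thm:core} applies. This proves the claim for the Euler scheme. The bounds are uniform in $\eta$, and the field in \eqref{eq:flow} is smooth. Letting $\eta\to0$ on bounded time intervals proves the claim for the flow. \qed

\subsection{Proof of Theorem~\ref{thm:em}}

Let $L=\log m$, $\Lambda=(\log L)^{3/4}$ and $n_1=\lceil L^8\rceil$. We show that $\rho_{n_1}$ satisfies the hypotheses of Theorem~\ref{thm:core}. We write $\negl$ for a quantity smaller than every power of $1/L$. For constants $c,C>0$ we have $e^{-c\Lambda^2}=\negl$, $e^{C\Lambda}=L^{o(1)}$ and $e^{C\Lambda^2}=m^{o(1)}$.

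\paragraph{Step 1: a Gaussian trajectory.}
The EM map $T(x)=x+\nabla\log D_\rho(x)$ is the mean of the law $Q_x(\mathrm dy)\propto(q^\star/q)(y)\phi(y-x)\ud y$. Its Jacobian is the covariance of $Q_x$.

Suppose for the moment that $\rho^\star=\delta_0$ and $\rho=\mathcal N(0,s^2I)$, and put $\beta=s^2/(1+2s^2)$. Then $Q_x=\mathcal N((1-\beta)x,(1-\beta)I)$, and the functions $q$ and $D_\rho$ are
\[
q_s(y)=(1+s^2)^{-5/2}\exp\Big(\frac{s^2|y|^2}{2(1+s^2)}\Big),\qquad D_s(x)=D_s(0)e^{-\beta|x|^2/2},\qquad D_s(0)=1+O(s^4).
\]
So EM maps $\rho$ to a centered Gaussian of variance $(1-\beta)^2s^2/(1+\beta s^2)$.

Starting from $\gamma$, the $n$th iterate has variance $\varsigma_n^2\sim1/(2n)$. A particle starting at $\xi$ sits at $t_n\xi$, where $t_n=\prod_{i<n}(1-\beta_i)$ and $t_1=2/3$. Its weight relative to $\gamma$ is
\[
W_n(\xi)\propto e^{-g_n|\xi|^2/2},\qquad g_n=\sum_{i<n}\beta_it_i^2\le\sum_{i<n}(t_i^2-t_{i+1}^2)\le1 .
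\]
In particular $\varsigma_n\le t_n\le\sqrt2\,\varsigma_n$.

\paragraph{Step 2: the initial sample.}
Let $\xi_j$ be the initial locations, and call $J=\{j:|\xi_j|\le\Lambda\}$ the core. With probability tending to one, $\max_j|\xi_j|\le3\sqrt L$, the sample mean is $O(m^{-1/3})$, the fraction of indices outside $J$ is at most $e^{-0.47\Lambda^2}$, and
\begin{equation}\label{eq:lln}
\Big|\frac1m\sum_{j\in J}\psi(\xi_j)-\int_{B_\Lambda}\psi\,q^\star\ud\gamma\Big|\le m^{-1/10}
\end{equation}
for all $1$-Lipschitz $\psi$ bounded by $1$. To see \eqref{eq:lln}, cut $B_\Lambda$ into cells of diameter $m^{-1/9}$; the expected total error of the cell frequencies is $m^{-2/9+o(1)}$. We work on this event.

Note that $q^\star(y)=1+O(a(1+|y|))$ on $B_{2\Lambda}$. Also, EM gives $\bar x=0$ exactly for $n\ge1$, because $\nu$ is centered. Define
\[
\varepsilon_n=\max_{j\in J}e^{-|\xi_j|}\Big(\Big|\frac{x_j}{t_n}-\xi_j\Big|+\Big|\frac{m\omega_j}{W_n(\xi_j)}-1\Big|\Big),\qquad\varepsilon_0=0 .
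\]
We prove by induction, for $n\le n_1$, that
\begin{equation}\label{eq:ind}
\varepsilon_n\le L^{-50},\qquad\sum_{j\notin J}\omega_j\le e^{-0.45\Lambda^2},\qquad\max_j|x_j|\le4\sqrt L .
\end{equation}
Fix $n$, and write $s=\varsigma_n$ and $\varrho=s^2\varepsilon_n+a+\negl$.

\paragraph{Step 3: the field on the core.}
Let $q_J=\sum_{j\in J}\omega_je_{x_j}$, and let $|y|\le1.9\Lambda$. Split $e_x(y)=1+x\cdot y+\tilde e_x(y)$. The first two terms contribute $1+\negl$ to $q_J(y)$.

In the last term, replace $(x_j,\omega_j)$ by $(t_n\xi_j,W_n(\xi_j)/m)$. The function $\tilde e_x$ vanishes to second order at $x=0$. By Taylor's formula and \eqref{eq:lln}, the error is at most
\[
Cs^2\varepsilon_n(1+|y|)^2\int_0^1\!\!\int(1+|\xi|)^4e^{|\xi|}e_{rt_n\xi}(y)W_n(\xi)\,\gamma(\mathrm d\xi)\ud r+\negl .
\]
The measure $e_{rt_n\xi}(y)W_n(\xi)\gamma(\mathrm d\xi)$ has mass $q_{rs}(y)\lesssim q_s(y)$. After normalization it is Gaussian, with covariance at most $I$ and mean of norm at most $|y|/2\le0.95\Lambda$. This bounds the integral, and it shows that truncation to $B_\Lambda$ has a negligible effect. Using \eqref{eq:lln} once more, we obtain
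\[
q_J(y)/q_s(y)=1+O(\varrho e^{0.6|y|}),\qquad|y|\le1.9\Lambda .
\]
The other particles add at most $e^{-0.45\Lambda^2+|y|^2/2}$ to $q(y)$. Hence $q^\star q_s/q=1+O(\varrho e^{0.6|y|})$ on $B_{0.9\Lambda}$, and $q^\star q_s/q\le2$ on $B_{1.9\Lambda}$. By \eqref{eq:jensen}, $q^\star/q\lesssim e^{|y|}$ everywhere.

Let $|x|\le(1+o(1))t_n\Lambda$. The Gaussian $Q_x$ of Step~1 has mean of norm at most $0.7\Lambda$, so its mass outside $B_{0.9\Lambda}$ is negligible. The region $|y|>1.9\Lambda$ contributes $O(e^{-0.4\Lambda^2})$ to $D_\rho(x)$, whereas $D_s(x)\gtrsim e^{-0.2\Lambda^2}$. Comparing masses, means and covariances gives
\begin{equation}\label{eq:field}
\Big|\frac{D_\rho(x)}{D_s(x)}-1\Big|+|T(x)-(1-\beta)x|+\|\nabla T(x)-(1-\beta)I\|\lesssim\varrho e^{0.6|x|}.
\end{equation}

\paragraph{Step 4: the remaining particles.}
Let $U(x)=-\log\int\phi(y-x)/q(y)\ud y$. Since $\log q$ is convex, the law proportional to this integrand is $1$-strongly log-concave. We use the following consequence of the Brascamp-Lieb inequality \citep{BL}: under a $c$-strongly log-concave law, a $1$-Lipschitz function has variance at most $1/c$. It gives $0\preceq\nabla^2U\preceq I$.

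The function $\log q^\star$ is $O(a)$-Lipschitz and has Hessian $O(a^2)$. Tilt the law above by $(q^\star)^r$, differentiate its mean in $r\in[0,1]$, and apply the same inequality. This gives $\nabla\log D_\rho=-\nabla U+O(a)$ everywhere. In particular $|\nabla U(0)|\lesssim\varrho$, by \eqref{eq:field}.

Convexity and smoothness give $U(0)\ge U(x)-x\cdot\nabla U(x)+\frac12|\nabla U(x)-\nabla U(0)|^2$, and they show that $x-\nabla U(x)$ is $1$-Lipschitz. Therefore, for all $x$,
\begin{equation}\label{eq:tail}
\begin{gathered}
D_\rho(x)\le D_\rho(0)e^{C\varrho|x|},\qquad|T(x)|\le|x|+C\varrho,\\
|T(x)|^2\le|x|^2-2[U(x)-U(0)]+C\varrho(1+|x|).
\end{gathered}
\end{equation}
Take $C_0\ge50$. We have $\sum_n\varsigma_n^4<\infty$ and $n_1\varrho\sqrt L=o(1)$. So the first two bounds show that, up to time $n_1$, weights grow by a bounded factor and norms grow by $o(1)$. This propagates the last two claims of \eqref{eq:ind}.

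\paragraph{Step 5: closing the induction.}
We first sharpen the bound on $T(0)$. On the core, \eqref{eq:field} gives
\[
T(x)=T(0)+(1-\beta)x+O(\varrho|x|e^{0.6|x|}).
\]
The next iterate is centered, so
\[
T(0)=-(1-\beta)\sum_{j\in J}\omega_jD_\rho(x_j)x_j+O(s\varrho).
\]
Write $D_\rho=D_s(0)+[D_s-D_s(0)]+O(\varrho e^{0.6|x|})$. The first term contributes $\negl$, since $\bar x$ is negligible. The function $x[D_s(x)-D_s(0)]$ is odd and of size $O(s^2|x|^3)$, so the second contributes $O(s^5(\varepsilon_n+a))+\negl$. The third contributes $O(s\varrho)$. Thus $T(0)=O(s\varrho)$.

On the core we also have $D_s(x_j)/D_s(t_n\xi_j)=1+O(\Lambda s^4\varepsilon_ne^{|\xi_j|})$. Combining these estimates,
\[
\varepsilon_{n+1}\le(1+C\varsigma_n^2+C\Lambda\varsigma_n^4)\varepsilon_n+Ca+\negl .
\]
Hence $\varepsilon_n\le L^{C'}(a+\negl)$ for $n\le n_1$, where $C'$ does not depend on $C_0$. Any $C_0>C'+50$ closes the induction.

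\paragraph{Step 6: all particles enter the unit ball.}
Let $L^2\le n\le n_1$, so that $s\le1/L$. For $|y|\le5\sqrt L$, core particles satisfy $|x_j||y|=o(1)$. A second-order expansion gives
\[
q(y)\ge q_J(y)=1+\frac{s^2}2(|y|^2-5)+o\big(s^2(1+|y|^2)\big).
\]
Elsewhere $q\ge1/2$, by \eqref{eq:jensen}. Thus $e^{-U(x)}\le1-s^2|x|^2/3$ for $1/2\le|x|\le4\sqrt L$. Jensen's inequality gives $U(0)\le0$. So \eqref{eq:tail} yields $|T(x)|^2\le(1-s^2/2)|x|^2$ in this range, and it also gives $T(B_{1/2})\subseteq B_1$. Since
\[
\prod_{L^2\le n<n_1}(1-\varsigma_n^2/2)=L^{-3/2+o(1)},
\]
the measure $\rho_{n_1}$ is supported in $B_1$.

Set $s_0=\varsigma_{n_1}\asymp L^{-4}$, so that $a\le s_0^2$. By \eqref{eq:lln} and \eqref{eq:ind}, each moment of $x/s_0$ under $\rho_{n_1}$ is within $O(s_0^2)$ of that of $\gamma$. Theorem~\ref{thm:core} applies from step $n_1$ on. Lemma~\ref{lem:descent} extends the lower bound on $\ell$ to the earlier steps. \qed

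\subsection{Proof of Proposition~\ref{prop:fr}}

Let $r=(\log m/m)^{1/5}$. Either initial law gives mass at least $cr^5$ to the ball of radius $r$ around each true mean. With probability at least $1-252m^{-c}$, each of these balls contains a particle. Let $\rho^\circ=\sum_j\omega_j^\circ\delta_{x_j}$ minimize $\ell$ over the weights. Convexity of the Kullback-Leibler divergence gives $\ell(\rho^\circ)\le r^2/2$.

By optimality, $D_{\rho^\circ}(x_j)=1$ whenever $\omega_j^\circ>0$. Apply Jensen's inequality under the probability density $\phi(\cdot-x_j)(\rho^\star*\phi)/(\rho^\circ*\phi)$ and sum over $j$. This gives
\[
\sum_j\omega_j^\circ\log D_{\rho_n}(x_j)\ge\ell(\rho_n)-\ell(\rho^\circ).
\]
The left side telescopes in $n$, and its partial sums are at most $\log m$. Since $\ell(\rho_n)$ is nonincreasing, $\ell(\rho_n)\le r^2/2+(\log m)/n\le r^2$ for $n\ge m$ and $m$ large. \qed

\begin{thebibliography}{99}

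\bibitem{BB} A.~Balanov and T.~Bendory. Global convergence of EM for univariate Gaussian mixtures with free weights. arXiv:2612.34252, 2026.

\bibitem{BL} H.~J. Brascamp and E.~H. Lieb. On extensions of the Brunn-Minkowski and Pr\'ekopa-Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.}, 22, 1976.

\bibitem{CB} L.~Chizat and F.~Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. \emph{NeurIPS}, 2018.

\bibitem{Cover} T.~M. Cover. An algorithm for maximizing expected log investment return. \emph{IEEE Trans. Inform. Theory}, 30, 1984.

\bibitem{CT} I.~Csisz\'ar and G.~Tusn\'ady. Information geometry and alternating minimization procedures. \emph{Statistics and Decisions}, Supplement 1, 1984.

\bibitem{DS} S.~Dasgupta and L.~Schulman. A probabilistic analysis of EM for mixtures of separated, spherical Gaussians. \emph{J. Mach. Learn. Res.}, 8, 2007.

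\bibitem{DLR} A.~P. Dempster, N.~M. Laird and D.~B. Rubin. Maximum likelihood from incomplete data via the EM algorithm. \emph{J. Roy. Statist. Soc. B}, 39, 1977.

\bibitem{Jin} C.~Jin, Y.~Zhang, S.~Balakrishnan, M.~J. Wainwright and M.~I. Jordan. Local maxima in the likelihood of Gaussian mixture models: structural results and algorithmic consequences. \emph{NeurIPS}, 2016.

\bibitem{KB} A.~Katsevich and A.~S. Bandeira. Likelihood maximization and moment matching in low SNR Gaussian mixture models. \emph{Comm. Pure Appl. Math.}, 76, 2023.

\bibitem{Tik} A.~N. Tikhonov. Systems of differential equations containing small parameters in the derivatives. \emph{Mat. Sbornik}, 31, 1952.

\bibitem{Wang} X.~Wang, Z.~Jiang, Z.~Li, M.~Liu, Y.~Wang and J.~Yang. Convergence and global optimality of Wasserstein-Fisher-Rao descent for Gaussian mixtures. arXiv:2611.14428, 2026.

\bibitem{XHM} J.~Xu, D.~Hsu and A.~Maleki. Benefits of over-parameterization with EM. \emph{NeurIPS}, 2018.

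\bibitem{XFD} W.~Xu, M.~Fazel and S.~S. Du. Toward global convergence of gradient EM for over-parameterized Gaussian mixture models. \emph{NeurIPS}, 2024.

\bibitem{YWR} Y.~Yan, K.~Wang and P.~Rigollet. Learning Gaussian mixtures using the Wasserstein-Fisher-Rao gradient flow. \emph{Ann. Statist.}, 52, 2024. arXiv:2301.01766.

\bibitem{Zhang} Y.~Zhang, M.~Zhou, W.~Xu, M.~Fazel and S.~S. Du. Is $\sqrt d$ separation necessary for gradient EM to learn Gaussian mixtures in high dimensions? arXiv:2610.07551, 2026.

\bibitem{Zhou} M.~Zhou, W.~Xu, M.~Fazel and S.~S. Du. Global convergence of gradient EM for over-parameterized Gaussian mixtures. arXiv:2506.06584, 2025.

\end{thebibliography}

\end{document}
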